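# Towards a Simpler Convergence Proof for Federated Learning on Fresh Datasets

Claude

*Autonomous unpublished manuscript*

***Abstract*—In Federated Learning (FL) on fresh datasets, clients replace their training data from time to time, and Age of Information (AoI) measures how stale the data are. The main theorem of Wu, Xiao, Wu, Xu, Zhou, and Sun bounds the final training loss of such a system by an affine function of the clients' AoI values. We give a shorter proof with the same constants and the same step-size condition. The proof compares the update of a whole round with a copy in which each client's first gradient is moved to the optimum. Both vectors obey the same norm bound, and their difference supplies the contraction. This comparison replaces the three separate estimates of the original proof. It needs the gradient bound only at the iterates and at the optimum, and an example shows that the iterates alone do not suffice.**

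***Index Terms*—Federated Learning, Age of Information, Convergence Analysis, Strong Monotonicity.**

## I. Introduction

Federated Learning (FL) [1] trains a shared model on data that stay with the clients. In each round, the clients take several stochastic gradient steps from the current model, and a server averages the results. Most analyses keep the local datasets fixed throughout training.

Wu et al. [2] study a system in which the server pays selected clients to refresh their data. They measure staleness by the Age of Information (AoI) [3]. Their main theorem [2, Theorem 1] bounds the final loss in terms of a weighted sum of AoI values. This bound turns client selection into an AoI scheduling problem, on which the rest of their paper is built.

A proof has to handle two obstacles. First, the losses change between rounds, so the global optimum need not minimize the objective of any single round. Second, the clients move apart after their first local step. The proof in [2] handles the first obstacle through the minimum values of the local losses. It handles the second by splitting off the later steps, and it uses a third estimate for the length of the update.

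We observe that the two obstacles produce errors of the same kind. A client's gradient at the optimum and its $\tau-1$ later gradients are $\tau$ vectors with a common norm bound, just like the $\tau$ gradients in its actual update. One triangle inequality therefore controls both obstacles and the length of the update. Our contributions are as follows:

- We prove the theorem of [2] at full strength from one norm bound, one use of strong convexity, and one completed square. No auxiliary lemma or external convergence result is used.
- We state the gradient assumption in a weaker form that is compatible with strong convexity, and we show that its condition at the optimum cannot be dropped.

Sec. II describes the model, and Sec. III states the results. Sec. IV compares the two proofs, Sec. V discusses earlier work, and Sec. VI concludes. The complete proofs are in the Appendix.

## II. System Overview and Problem Formulation

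### A. Federated Learning with Data Collection

We use the model of [2]. There are $N$ clients and $T$ rounds. In round $t$, client $i$ holds a dataset $\mathcal D_t^i$ of size $n_i$ and has the differentiable loss

$$F_{t,i}(\omega)=\frac1{n_i}\sum_{x\in\mathcal D_t^i}f(\omega;x),\qquad \omega\in\mathbb R^d .$$

Its AoI $\Delta_i(t)\ge0$ is the number of rounds since its last refresh. Put $n=\sum_i n_i$ and $q_i=n_i/n$.

Training begins at a fixed point $\omega_0$. In round $t$, every client starts from $\omega_t^{i,0}=\omega_{t-1}$ and takes $\tau\ge1$ steps of size $\eta_t>0$:

$$\omega_t^{i,k+1}=\omega_t^{i,k}-\eta_t g_t^{i,k},\qquad g_t^{i,k}=\nabla F_{t,i}(\omega_t^{i,k};\xi_t^{i,k}). \tag{1}$$

Here $k=0,\dots,\tau-1$, and $\xi_t^{i,k}$ is a mini-batch drawn afresh from $\mathcal D_t^i$. The server then sets

$$\omega_t=\sum_{i=1}^N q_i\,\omega_t^{i,\tau}. \tag{2}$$

### B. Problem Formulation

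The global loss is

$$F(\omega)=\frac1T\sum_{t=1}^T\sum_{i=1}^N q_iF_{t,i}(\omega), \tag{3}$$

with minimizer $\omega^*$ and minimum $F^*$. The task is to bound $\mathbb E[F(\omega_T)]-F^*$ in terms of the AoI values. As in the convergence analysis of [2], the refresh schedule and the datasets are arbitrary but fixed, and expectations are over the mini-batches. The results of [2] on choosing the schedule are not our subject.

## III. Convergence Analysis

Wu et al. assume the following for all $t$ and $i$, with $\beta,\mu>0$.

**Assumption 1** (Smoothness). For all $x,y$,
$$F_{t,i}(y)-F_{t,i}(x)\le\langle\nabla F_{t,i}(x),y-x\rangle+\tfrac\beta2\|y-x\|^2 .$$

**Assumption 2** (Strong convexity). For all $x,y$,
$$F_{t,i}(y)-F_{t,i}(x)\ge\langle\nabla F_{t,i}(x),y-x\rangle+\tfrac\mu2\|y-x\|^2 .$$

**Assumption 3** (Unbiasedness). $\mathbb E_\xi[\nabla F_{t,i}(\omega;\xi)]=\nabla F_{t,i}(\omega)$.

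**Assumption 4** (AoI-dependent gradient bound). $\mathbb E_\xi\|\nabla F_{t,i}(\omega;\xi)\|^2\le v_{t,i}^2$, where
$$v_{t,i}=\sqrt{G_i^2+\Delta_i(t)\sigma_i^2}$$
for constants $G_i$ and $\sigma_i$.

The range of $\omega$ in Assumption 4 is not specified in [2]. It cannot be all of $\mathbb R^d$, because a strongly convex function has unbounded gradients [4]. Our proof does not exploit this conflict. It uses only the following weaker condition.

**Assumption 4′.** For all $t,i,k$, we have $\mathbb E\|g_t^{i,k}\|^2\le v_{t,i}^2$ and $\|\nabla F_{t,i}(\omega^*)\|\le v_{t,i}$.

Assumption 4 at the iterates gives the first inequality. Assumption 4 at $\omega^*$ gives the second, by Assumption 3 and Jensen's inequality.

Assumptions 1–3 and 4′ can hold together. For instance, take $f(\omega;x)=\frac12\|\omega-x\|^2$, uniform mini-batches, and $\eta_t\le1$, with $\omega_0$ and all data in a ball of radius $R$. The iterates and $\omega^*$ are convex combinations of points of that ball, so $G_i=2R$ works.

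**Theorem 1** (Convergence Upper Bound of Wu et al. [2])**.** *Let $\bar\eta=\min_t\eta_t$ and $\widetilde\eta=\max_t\eta_t$, and suppose $\bar\eta<2/\mu$. Put $\rho=1-\mu\bar\eta/2$. Under Assumptions 1–4, and more generally under Assumptions 1–3 and 4′,*

$$\mathbb E[F(\omega_T)]-F^*\le\frac\beta2\rho^T\|\omega_0-\omega^*\|^2+\frac\beta2\sum_{t=1}^T\sum_{i=1}^N\alpha_i\left[G_i^2+\Delta_i(t)\sigma_i^2\right], \tag{4}$$

*where*

$$\alpha_i=\frac{\widetilde\eta\,q_i}{\mu}+N\widetilde\eta\left(\tau^2\widetilde\eta+\frac{2(\tau-1)^2}{\mu}\,q_i^2\right).$$

The proof passes through a sharper estimate. Define

$$S_t=\sum_{i=1}^N q_iv_{t,i},\qquad c_t=\left(\frac{2\eta_t}{3\mu}+\eta_t^2\right)\tau^2S_t^2. \tag{5}$$

We show that

$$\mathbb E[F(\omega_T)]-F^*\le\frac\beta2\rho^T\|\omega_0-\omega^*\|^2+\frac\beta2\sum_{t=1}^T\rho^{T-t}c_t, \tag{6}$$

and then check that $c_t\le\sum_i\alpha_iv_{t,i}^2$.

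The next statement shows that every proof of Theorem 1 needs some information beyond the gradients computed during training. It is not used to prove the theorem.

**Proposition 1** (The Iterates Alone Do Not Suffice)**.** *The bound (4) can fail if the condition at $\omega^*$ is removed from Assumption 4′, even for $N=\tau=d=1$ and exact gradients.*

## IV. Proof Comparison

Both proofs expand the squared distance to $\omega^*$, iterate a one-round inequality, and apply smoothness at the end. The substance lies in the one-round inequality. Table I lists what each proof needs for it, using the labels $A_1,B_1,B_2$ of [2].

**TABLE I. Ingredients of the One-Round Inequality**

| Task | Proof in [2] | Proof here |
|---|---|---|
| Length of the update | Second-moment estimate for $A_1$ | Norm bound (7) |
| Later local steps | Young's inequality and another second-moment estimate for $B_2$ | The same bound (7) |
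| $\omega^*$ does not minimize $F_{t,i}$ | Comparison with $\min F_{t,i}$ in $B_1$, then conversion of a loss gap into a gradient bound | The same bound (7) |
| Contraction | Strong convexity through function values in $B_1$ | Monotonicity (8) |

Our argument has no local minimum values and no conversion from loss gaps to gradients. After (7) and (8), the client and step indices disappear, and only a quadratic in one scalar remains. The coefficients $\alpha_i$ enter only in a final comparison, which weakens (6) to the published form.

## V. Related Work

**Convergence of FL:** The closest work is [2]. The model, the theorem, and the idea of drawing all the contraction from the first local step are due to its authors. They have also published a journal article on AoI-aware FL [5]. We have not examined its full text, so our comparison is with [2], the only proof of (4) that we have seen.

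For fixed datasets, Li et al. [6] analyze federated averaging by bounding the drift between local models. Treating a whole round as one "pseudo-gradient" step is also common. In particular, Wang et al. [7] measure heterogeneity by the pseudo-gradient of a round restarted at the optimum, for fixed losses and local step sizes at most $1/\beta$. Our comparison vector is related, but it changes only the first gradient of each client and keeps the others. There is thus no second trajectory to control and no additional restriction on the step size.

**Stochastic Approximation:** Deriving a recursion for the mean squared distance from strong monotonicity is classical; see Nemirovski et al. [8]. Comparing a gradient with its value at the optimum is also standard [4], [9]. The conflict between strong convexity and a global gradient bound is explained by Nguyen et al. [4]. We claim none of these tools as new. Our contribution is the grouping of terms that lets the classical one-step argument cover a whole round with changing data, within the constants of [2].

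**Age of Information:** AoI was introduced as a freshness measure for networked systems [3]. Yang et al. [10] and Javani and Wang [11] use age to schedule FL clients. There, age counts the time since a client last participated, whereas in [2] and here it counts the time since the client's data were replaced.

## VI. Conclusion

We have reproved the convergence bound for FL on fresh datasets by comparing each round's update with one modified copy of itself. The argument keeps the original constants and step-size condition, and it gives the sharper estimate (6) along the way. It uses the gradient bound only at the iterates and at the optimum, and the latter condition cannot be omitted.

## Appendix

### A. Proof of Theorem 1

*Proof.* Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and $r_t=\|\omega_t-\omega^*\|_{L^2}$. Fix $t$, and abbreviate $e=\omega_{t-1}-\omega^*$, $r=r_{t-1}$, $\eta=\eta_t$, and $S=S_t$. By (1) and (2),

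$$\omega_t-\omega^*=e-\eta g,\qquad g=\sum_{i=1}^Nq_i\sum_{k=0}^{\tau-1}g_t^{i,k}.$$

Let $h$ be the same sum as $g$, with each $g_t^{i,0}$ replaced by $\nabla F_{t,i}(\omega^*)$. Assumption 4′ and the triangle inequality give

$$\|g\|_{L^2},\ \|h\|_{L^2}\le\tau S. \tag{7}$$

In particular, every $r_t$ is finite.

Adding Assumption 2 to its copy with $x$ and $y$ exchanged gives $\langle x-y,\nabla F_{t,i}(x)-\nabla F_{t,i}(y)\rangle\ge\mu\|x-y\|^2$. All clients start from $\omega_{t-1}$. Conditioning on this point and using Assumption 3, we get

$$\mathbb E\langle e,g-h\rangle=\sum_{i=1}^Nq_i\,\mathbb E\big\langle e,\nabla F_{t,i}(\omega_{t-1})-\nabla F_{t,i}(\omega^*)\big\rangle\ge\mu r^2. \tag{8}$$

By (7), (8), and the Cauchy–Schwarz inequality,

$$\begin{aligned}
r_t^2&=r^2-2\eta\,\mathbb E\langle e,g-h\rangle-2\eta\,\mathbb E\langle e,h\rangle+\eta^2\,\mathbb E\|g\|^2\\
&\le(1-2\mu\eta)r^2+2\eta\tau Sr+\eta^2\tau^2S^2\\
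&\le(1-\mu\eta/2)\,r^2+c_t,
\end{aligned} \tag{9}$$

where the last step uses $2\tau Sr\le\frac{3\mu}2r^2+\frac2{3\mu}\tau^2S^2$.

Hence $r_t^2\le\rho r_{t-1}^2+c_t$ with $0<\rho<1$, and so $r_T^2\le\rho^Tr_0^2+\sum_t\rho^{T-t}c_t$. By (3), $F$ is $\beta$-smooth, and $\nabla F(\omega^*)=0$. Thus $\mathbb E[F(\omega_T)]-F^*\le\frac\beta2r_T^2$, which proves (6).

It remains to compare constants. Since $1+2(\tau-1)^2-\frac23\tau^2=\frac13(2\tau-3)^2\ge0$,

$$c_t\le\frac{\widetilde\eta}\mu S_t^2+\widetilde\eta\left(\tau^2\widetilde\eta+\frac{2(\tau-1)^2}\mu\right)S_t^2\le\sum_{i=1}^N\alpha_iv_{t,i}^2 .$$

The last step uses Cauchy–Schwarz as $S_t^2\le\sum_iq_iv_{t,i}^2$ in the first term and as $S_t^2\le N\sum_iq_i^2v_{t,i}^2$ in the second, together with $q_i^2\le1$. As $\rho^{T-t}\le1$, (6) implies (4). ∎

### B. Proof of Proposition 1

*Proof.* Take $N=\tau=d=1$, $T=11$, $\eta_t=1$, and $\omega_0=0$. Let $f(\omega;x)=\frac12(\omega-x)^2$ and $\mathcal D_t^1=\{t\}$. The dataset is refreshed in every round, so $\Delta_1(t)=0$. Assumptions 1–3 hold with $\mu=\beta=1$, and $\bar\eta<2/\mu$.

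By (1) and (2), $\omega_t=t$, and every computed gradient equals $-1$. The first condition of Assumption 4′ therefore holds with $G_1=1$.

Here $\omega^*=6$ and $F(\omega)-F^*=\frac12(\omega-6)^2$, so the left side of (4) is $12.5$. Since $\rho=\frac12$ and $\alpha_1=2$, the right side is $18\cdot2^{-11}+11<12.5$. ∎
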